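\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Rin}{R_{\rm in}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}

\title{The worst case of variance optimization with no short-selling in correlated markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A portfolio of $N$ correlated assets is optimized under the variance risk measure from $T$ observations, with short positions forbidden and $r=N/T$ of order one or larger. For independent assets, Kondor, Papp and Caccioli solved this problem by the replica method and found a phase transition at $r=2$. We prove that their solution is extremal. Let $\theta(r)$ be the ratio of in-sample to true minimal variance in their model with equal volatilities. For Gaussian returns with \emph{any} covariance matrix having nonnegative entries, and $r<2$, the in-sample variance is asymptotically at least $\theta(r)$ times the true minimum, and the out of sample variance is at most $1/\theta(r)$ times the true minimum. Both bounds are sharp, and nothing is assumed about volatilities, eigenvalues or factor structure. Negative correlations are measured by a single hedging index $h\ge1$, and we find the exact worst case for every $h$. The critical ratio moves from $2$ to $1$ as $h$ grows. We then show that the transition belongs to the sample optimizer and is not a limit on what the data can reveal. For $r\ge2$, bounded $h$ and $T$ at least of order $\log^3N$, the smallest factor by which any rule must exceed the true minimal variance in the worst case is of order $r/\log r$. A multiplicative weights rule attains this order assuming only third moments.
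\end{abstract}

\section{Introduction}

Many investors may not sell short, and all of them must estimate covariances from samples that are not long compared with the number of assets. Such an investor needs to know by what factor the variance of the estimated portfolio can exceed the true minimum, and by what factor the variance reported by the optimizer can fall below it. When short positions are allowed the answer is classical. For Gaussian returns and $r=N/T<1$ the factors are $1/(1-r)$ and $1-r$, whatever the covariance matrix \cite{KM,ElK}. The reason is that a linear change of variables removes the correlations.

A ban on short positions destroys this invariance. Jagannathan and Ma \cite{JM} showed that the ban improves estimated portfolios in practice. Kondor, Papp and Caccioli \cite{KPC} computed its effect by the replica method for independent assets. They found that the critical point moves to $r=2$ and that the estimation error is still finite there. For equal volatilities their equation for the in-sample variance is Gardner's perceptron formula \cite{Gardner}, the critical point is Wendel's \cite{Wendel}, and a rigorous computation of the in-sample curve is contained in \cite{OT}. Real assets, however, are strongly and mostly positively correlated, and it is not clear what the independent model says about them.

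Existing results for correlated assets are of three kinds. First, Gaussian comparison \cite{Gordon,TOH,Han} describes a constrained least squares problem through the projection of a Gaussian vector onto the constraint set, and the transition is located by the statistical dimension of a cone \cite{ALMT}. These descriptions depend on the whole unknown covariance matrix. They do imply that nonnegative correlations cannot move the transition below $r=2$, because the cone is then contained in its dual. Second, Fan, Zhang and Yu \cite{FZY} bound the additive error by the largest error in an entry of the covariance matrix, which is of order $\sqrt{\log N/T}$. This can be far larger than the minimal variance itself, which may be of order $1/N$. Bounds of a related type for nonnegative regression are in \cite{SH}. Third, the portfolio has been analyzed in detail when a factor covariance matrix is known exactly \cite{GKS,KS}. We know of no sharp multiplicative bound for correlated assets under the ban.

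This paper gives such bounds. We show that the equal-volatility solution of \cite{KPC} determines the exact worst case over all markets with nonnegative correlations, both in and out of sample, and we extend this to any prescribed amount of negative correlation. The main step is a comparison inequality for Gaussian projections onto cones. We also determine, up to constants, what the best possible rule can achieve beyond the critical point, where the replica solution ends.

In Sec.~2 we fix notation and introduce the hedging index. Sec.~3 describes a reference market for each value of the index. Sec.~4 contains the comparison inequality and the sharp bounds for the sample optimizer. Sec.~5 treats the region $r\ge2$, and Sec.~6 is a summary. The proofs are in Appendices A, B and C.

\section{Correlated assets with complete information}

The returns $x_1,\dots,x_T\in\R^N$ are independent and identically distributed, with mean zero and covariance matrix $\Sigma$. We allow $\Sigma$ to be singular but assume $\sigma_i^2=\Sigma_{ii}>0$. The admissible portfolios form the simplex $\cP=\{w\ge0:\sum_iw_i=1\}$. The true and empirical variances and their minima are
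\begin{equation}
R(w)=w^\top\Sigma w,\qquad \hat R(w)=\frac1T\sum_t(w\cdot x_t)^2,\qquad
R_*=\min_\cP R,\qquad \Rin=\min_\cP\hat R .
\end{equation}
Any minimizer $\hat w$ of $\hat R$ on $\cP$ is called a \emph{sample optimum}, and $R(\hat w)$ is its out of sample variance. We write $|\cdot|$ for the Euclidean norm and $\succeq$ for the semidefinite order.

If the market contains an asset that moves exactly against another, buying it amounts to a short sale and the ban loses its force. Any general statement must therefore measure how much hedging long positions can achieve. For $w\ge0$ put
\begin{equation}
\Lambda(w)=\max_Q\sum_{i,j}Q_{ij}\Sigma_{ij}w_iw_j ,
\end{equation}
where $Q$ ranges over correlation matrices. Restricting to $Q_{ij}=\epsilon_i\epsilon_j$ with $\epsilon_i=\pm1$ gives the largest variance obtainable by reversing some of the positions. The quantity $\Lambda$ is the usual semidefinite relaxation of this maximum, and exceeds it by at most a factor $\pi/2$ \cite{Nesterov}. We define the \emph{hedging index} as
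\begin{equation}
h(\Sigma)=\inf\{h:\ \Lambda(w)\le hR(w)\text{ for all }w\ge0\}\in[1,\infty].
\end{equation}

\begin{lemma}\label{lem:h}
\begin{enumerate}
\item[(a)] $h(\Sigma)=1$ if and only if all $\Sigma_{ij}\ge0$, and $h(\Sigma)<\infty$ if and only if $R_*>0$.
\item[(b)] If $h(\Sigma)\le h$ and $w\ge0$ has support $S$, there is a diagonal matrix $D\succeq\Sigma_{SS}$ with $\sum_{i\in S}D_iw_i^2\le hR(w)$.
\item[(c)] $h(\Sigma+\Sigma')\le\max\{h(\Sigma),h(\Sigma')\}$, and $h(\Sigma)$ is at most the condition number of the correlation matrix.
\item[(d)] Adding assets that are nonzero, nonnegative combinations of existing assets does not increase the index.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If all $\Sigma_{ij}\ge0$, then $Q_{ij}\equiv1$ is optimal. If $\Sigma_{ij}<0$, take $w$ with support $\{i,j\}$. The second claim follows from $\Lambda(w)\ge\sum\sigma_i^2w_i^2$ and compactness of $\cP$.

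(b) Semidefinite duality gives $\Lambda(w)=\min\{\sum_{i\in S}D_iw_i^2: D\succeq\Sigma_{SS}\text{ diagonal}\}$, since both programs are strictly feasible.

(c) $\Lambda$ is subadditive in $\Sigma$. For the second claim take $D_i=\lambda_{\max}\sigma_i^2$, where $\lambda_{\max}$ is the largest eigenvalue of the correlation matrix.

(d) The new covariance matrix is $B^\top\Sigma B$ with $B_{ij}\ge0$. Let $Q$ be the Gram matrix of unit vectors $u_j$, and put $v_i=\sum_jB_{ij}w_ju_j$, so that $|v_i|\le(Bw)_i$. The sum to be bounded is $\sum_{i,k}\Sigma_{ik}\,v_i\cdot v_k$. With the matrix $D$ that (b) provides for $Bw$, it is at most $\sum_iD_i|v_i|^2\le hR(Bw)$.
\end{proof}

For example, consider any number of uncorrelated factors with nonnegative loadings of any size. By (a) and (c), the index of such a market is at most the condition number of its \emph{residual} correlation matrix. A dominant market mode does not increase it.

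\section{The reference market}

For $h\ge1$ consider the covariance matrix
\begin{equation}\label{eq:ref}
\Sigma^{(h)}=I-\Big(1-\frac1h\Big)\frac{\one\one^\top}{N}.
\end{equation}
Its index is at most $h$ by Lemma \ref{lem:h}(c). For $h=1$ it is the market of \cite{KPC} with equal volatilities. As in that paper we use the standard normal distribution function $\Phi$ and its integrals
\[
\Psi(a)=\E(a+z)_+,\qquad W(a)=\tfrac12\E(a+z)_+^2,\qquad z\sim N(0,1).
\]
They satisfy $W'=\Psi$, $\Psi'=\Phi$, $\Psi(a)-\Psi(-a)=a$ and $2W=a\Psi+\Phi$. Define
\begin{equation}\label{eq:lG}
\ell(a)=\frac{\Psi(a)-h\Psi(-a)}{\sqrt h},\qquad
\Gamma(a)=2W(a)-\Big(1-\frac1h\Big)\Psi(a)^2 .
\end{equation}
Both functions increase strictly to infinity. Let $a_h\ge0$ be the zero of $\ell$. There $(1-1/h)\Psi(a_h)=a_h$, so $\Gamma(a_h)=\Phi(a_h)$. The critical ratio is
\begin{equation}
r_c(h)=1/\Phi(a_h).
\end{equation}
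For $0<r<r_c(h)$ let $a=a(r)>a_h$ solve $\Gamma(a)=1/r$, and set
\begin{equation}\label{eq:theta}
\theta_h(r)=r\,\ell(a)^2,\qquad q_h(r)=\frac{h}{r\,\Psi(a)^2}.
\end{equation}
Since $0<\ell^2<\Psi^2/h<\Gamma$, we have $1<q_h<1/\theta_h$. Theorem \ref{thm:sharp} will show that $\theta_h$ and $q_h$ are the in-sample and out of sample variances of the reference market, in units of $R_*$.

For $h=1$ we have $\ell(a)=a$ and $r_c=2$. With $\lambda=a^2$ the equations become
\begin{equation}\label{eq:kpc}
\frac1{2r}=W(\sqrt\lambda),\qquad \theta_1(r)=r\lambda .
\end{equation}
Thus $\lambda$ is the chemical potential of \cite{KPC}, and $q_1$ is the estimation error $q_0$ of that paper. As $r\to2$,
\begin{equation}
\theta_1(r)\sim\frac{\pi}{16}(2-r)^2,\qquad q_1(r)\to\pi .
\end{equation}
The critical ratio decreases with $h$. It is about $1.64$ at $h=2$ and $1.2$ at $h=10$. As $h\to\infty$ we get $r_c\to1$ and $\theta_h(r)\to1-r$, which are the values for unrestricted short-selling.

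\section{Optimization with no short positions in a general market}

\subsection{The comparison inequality}

Let $A$ be a square matrix with $A^\top A=\Sigma$. After the correlations are removed by the map $w\mapsto Aw$, the long positions form the cone $\cC=A\R_+^N$. Let $\Pi_\cC$ be the Euclidean projection onto it.

\begin{theorem}\label{thm:comp}
Let $h(\Sigma)\le h<\infty$, $a\ge a_h$ and $g\sim N(0,I_N)$. For every $v\in\R^N$ with $|v|\le\sqrt N\,\ell(a)$,
\begin{equation}
\E\,|\Pi_\cC(g+v)|^2\le N\,\Gamma(a).
\end{equation}
\end{theorem}

This holds in every dimension. For $h=1$ there is equality when $\cC$ is the orthant and $v=a\one$. For $v=0$ the theorem bounds the statistical dimension of $\cC$ by $N/r_c(h)$.

The proof, in Appendix A, deforms $\Sigma$ into a diagonal matrix $D\succeq\Sigma$. The deformation raises the noise, which increases the projection, but it also raises the cost of each position, which decreases it. The net effect has no definite sign. If the \emph{mean} of the optimal positions is held fixed along the way, what remains is the susceptibility matrix minus the covariance matrix of the positions. This difference is positive semidefinite by the Gaussian Poincar\'e inequality. The interpolation goes back to Slepian \cite{Slepian}, and fixing the mean by a varying field is the device of Plefka's expansion \cite{Plefka}. Centering is also used, in a different way, in Mulgund's comparison of Gaussian maxima \cite{Mulgund}.

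\subsection{The bounds below the critical point}

\begin{theorem}\label{thm:main}
Fix $h\ge1$, $0<r<r_c(h)$ and $0<\theta<\theta_h(r)$, and let $N,T\to\infty$ with $N/T\to r$. There is $c>0$ such that, for all large $T$ and Gaussian returns with any covariance matrix satisfying $h(\Sigma)\le h$, with probability at least $1-e^{-cT}$
\begin{equation}\label{eq:main}
\Rin\ge\theta R_*\qquad\text{and}\qquad R(\hat w)\le R_*/\theta\quad\text{for every sample optimum }\hat w .
\end{equation}
The same holds with probability tending to one, uniformly in $\Sigma$, if $x_t=A^\top\zeta_t$ and the entries of $\zeta_t$ are independent and symmetric, with unit variance and uniformly bounded fifth moments.
\end{theorem}

For all markets with nonnegative correlations, \eqref{eq:kpc} gives the following limiting bounds.
\begin{center}
\begin{tabular}{l|ccc}
$r$ & $1/2$ & $1$ & $3/2$\\ \hline
smallest possible $\Rin/R_*$ & $0.53$ & $0.22$ & $0.052$\\
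largest possible $R(\hat w)/R_*$ & $1.87$ & $4.5$ & $19$
\end{tabular}
\end{center}
At $r=1$, where the unconstrained estimation error diverges, the standard deviation of the no-short portfolio is thus at most about $2.1$ times the best attainable under the ban.

\subsection{The worst markets}

\begin{theorem}\label{thm:sharp}
Let the returns be Gaussian and $N/T\to r>0$. The limits below hold in probability, uniformly over the sample optima.
\begin{enumerate}
\item[(i)] If $r<r_c(h)$, then in the reference market $\Rin/R_*\to\theta_h(r)$ and $R(\hat w)/R_*\to q_h(r)$.
\item[(ii)] Let $r<r_c(h)$ and $\sqrt{q_h(r)\theta_h(r)}<c<1$. Add to the reference market one asset whose return is $c$ times the average return of the others. The index is still at most $h$, and $R(\hat w)/R_*\to q_h(r)/c^2$.
\item[(iii)] If $r\ge r_c(h)$, then for every $M$ there are markets of index at most $h$ in which $\Rin\le R_*/M$, and such markets in which $R(\hat w)\ge MR_*$, with probability tending to one.
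\end{enumerate}
\end{theorem}

Part (i) shows that the first bound in \eqref{eq:main} is sharp. As $c$ decreases to its lower limit, the ratio in (ii) tends to $1/\theta_h(r)$, so the second bound is sharp as well. Part (iii) shows that the range of $r$ cannot be extended. Theorems \ref{thm:main} and \ref{thm:sharp} are proved in Appendix B.

The added asset in (ii) is an index fund that keeps a fraction $1-c$ of its capital in cash. It is the true optimum, but the optimizer passes it over for a combination of individual assets that looks safer in the sample. The finite estimation error found in \cite{KPC} at $r=2$ is therefore fragile. One extra asset, positively correlated with all the others, replaces the limit $\pi$ by the divergence $16/(\pi(2-r)^2)$. By Theorem \ref{thm:main}, no other pattern of nonnegative correlations does more harm.

\section{Beyond the critical point}

For $r\ge2$ the sample optimum carries no guarantee, even when $h=1$. We now allow an arbitrary \emph{rule}, that is, a possibly randomized map from the sample to $\cP$. On the distribution of the returns we assume only
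\begin{equation}\label{eq:mom}
\E|w\cdot x_t|^3\le L\,R(w)^{3/2}\qquad\text{for all }w\ge0 .
\end{equation}
Gaussian returns satisfy this with $L=2$. Multivariate Student returns with more than three degrees of freedom satisfy it with $L$ independent of $N$.

\begin{theorem}\label{thm:minimax}
Let $0<\delta<1$ and $L\ge2$. There are constants $C=C(\delta,L)$ and $c=c(\delta)>0$ such that the following hold whenever $r=N/T\ge2$.
\begin{enumerate}
\item[(i)] If $T\ge C\log^3N$, there is a polynomial time rule, using neither $\Sigma$ nor $h(\Sigma)$, whose output $\tilde w$ satisfies
\[
R(\tilde w)\le C\,h(\Sigma)\,\frac r{\log r}\,R_*
\]
with probability at least $1-\delta$, for every distribution obeying \eqref{eq:mom} and $h(\Sigma)<\infty$.
\item[(ii)] For every rule there is a Gaussian market with nonnegative correlations in which, with probability at least $1-\delta$,
\[
R(\tilde w)\ge c\,\frac r{\log r}\,R_* .
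\]
\end{enumerate}
\end{theorem}

The minimax ratio is therefore of order $r/\log r$ for each fixed $h$, and it does not diverge at any finite $r$.

The rule goes through the observations in turn, and each time shifts weight away from the assets that moved together with the current portfolio. This is the Prod update of \cite{CMS}. Its usual analysis charges a second order term that suggests a step size of order $T^{-1/2}$. We take the larger step $\sqrt{\log r/T}$, up to a constant. Individual weights then fluctuate by a power of $r$, but the fluctuations average out over the true optimal portfolio, and their cost in variance stays below $r/\log r$. The lower bound comes from a common factor with loadings of size $(T\log r)^{-1/2}$. Too few assets can be recognized as free of it to form a diversified portfolio. Both parts are proved in Appendix C.

The ban is essential here. Suppose both the rule and the benchmark may sell short, and $T\le N-3$. Fix a vector $b$ with entries at least $1$, not proportional to $\one$. Draw $v$ uniformly from the unit sphere of $b^\perp$, and take Gaussian returns with $\Sigma=I-vv^\top+bb^\top$. All correlations are nonnegative, and $v/(\one\cdot v)$ is the only portfolio of variance zero. Given the data, $v$ is uniform on the unit sphere of $\{b,x_1,\dots,x_T\}^\perp$, a space of dimension at least two. Every rule thus has positive variance almost surely, and no multiplicative guarantee is possible.

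\section{Summary}

We have determined the worst case of variance optimization under a ban on short positions, given only a bound $h$ on the hedging available through long positions. Below $r_c(h)$, the in-sample and out of sample variances lie between $\theta_h(r)R_*$ and $R_*/\theta_h(r)$ in the limit, and neither end can be improved. For nonnegative correlations these bounds are given by the replica solution of \cite{KPC}. That solution thus plays, for all such markets, the part that the factor $1-r$ plays without the ban.

Beyond the critical point the sample optimizer can fail by an arbitrary factor, yet the data still suffice to come within a factor of order $r/\log r$ of the optimum, and no rule can guarantee a smaller order. With short positions allowed, no finite factor can be guaranteed. The ban only shifts the transition of the sample optimizer, but it removes the transition of the estimation problem.

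These are worst case statements for serially independent returns, and a particular market may behave much better. The constants in Theorem \ref{thm:minimax}, and the best dependence on $h$ there, are not determined.

\appendix

\section{Derivation of the comparison inequality}

Suppose first that $\Sigma$ is positive definite. Define
\[
f_\Sigma(z)=\max_{w\ge0}\Big\{z\cdot w-\tfrac12w^\top\Sigma w\Big\},\qquad
F(\Sigma,b)=\E f_\Sigma(b+Z),\quad Z\sim N(0,\Sigma).
\]
Since $|\Pi_\cC(x)|^2=\max_{y\in\cC}\{2x\cdot y-|y|^2\}$, the quantity to be bounded is $2F(\Sigma,b_0)$ with $b_0=A^\top v$.

\paragraph{Derivatives.} The maximizer $w=w(z)$ is unique. The function $f$ is convex in $z$ and jointly $C^1$, with $\nabla_zf=w$ and $\partial_\Sigma f=-\frac12ww^\top$. The map $w(z)$ is Lipschitz and piecewise linear. On the piece where its support is $S$, its Jacobian $J$ is $(\Sigma_{SS})^{-1}$ padded with zeros. Hence $J\Sigma J=J$, and the Gaussian Poincar\'e inequality, applied to each linear functional of $w(b+Z)$, gives
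\begin{equation}\label{eq:poinc}
\operatorname{Cov}(w)\preceq\E[J\Sigma J]=\E J .
\end{equation}
The derivative of the Gaussian density with respect to its covariance is one half of its Hessian. Integrating by parts, we find that $F$ is $C^1$, with
\begin{equation}\label{eq:dF}
\nabla_bF=\E w,\qquad \partial_\Sigma F=\tfrac12\big(\E J-\E ww^\top\big).
\end{equation}

\paragraph{Interpolation at fixed mean.} Let $m=\E w(b_0+Z)$. All its entries are positive, because $w(z)>0$ on an open set. By Lemma \ref{lem:h}(b) there is a diagonal $D\succeq\Sigma$ with $m^\top Dm\le h\,m^\top\Sigma m$. For $t\in[0,1]$ put $\Sigma_t=\Sigma+t(D-\Sigma)$ and
\begin{equation}\label{eq:H}
H(t)=\min_b\Big\{F(\Sigma_t,b)-b\cdot m+\tfrac12m^\top\Sigma_tm\Big\}.
\end{equation}
Testing with the constant vector $w=m+(\min_im_i)\,b/|b|$ shows that the expression in braces is at least $(\min_im_i)|b|$ minus a constant, uniformly in $t$. So minimizers $b_t$ exist and lie in one compact set, and $H$ is Lipschitz. By \eqref{eq:dF}, $\E w=m$ at $(\Sigma_t,b_t)$.

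With $b=b_t$ held fixed, the expression in braces lies above $H$ and touches it at $t$. At every point of differentiability in $(0,1)$ we therefore have, by \eqref{eq:dF} and \eqref{eq:poinc},
\[
H'(t)=\tfrac12\operatorname{tr}\big[(D-\Sigma)(\E J-\operatorname{Cov}(w))\big]\ge0 .
\]
At $t=0$ the point $b_0$ is a minimizer, by convexity and the choice of $m$. Consequently
\begin{equation}\label{eq:FH}
F(\Sigma,b_0)\le b_0\cdot m-\tfrac12m^\top\Sigma m+H(1).
\end{equation}

\paragraph{The diagonal end point.} We have $F(D,b)=\sum_iW(b_i/\sqrt{D_i})$. Thus $H(1)=\sum_iH_1(\mu_i)$, where $\mu_i=\sqrt{D_i}\,m_i$ and
\[
H_1(\mu)=\min_\alpha\{W(\alpha)-\alpha\mu\}+\tfrac12\mu^2,\qquad\mu>0 .
\]
The minimum is at $\Psi(\alpha)=\mu$, so $H_1'(\mu)=\mu-\alpha=\Psi(-\alpha)$, which decreases in $\mu$. Hence $H_1$ is concave and lies below its tangent at $\Psi(a)$:
\[
H_1(\mu)\le W(a)-\tfrac12\Psi(a)^2+\Psi(-a)\,\mu .
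\]
Write $|Am|=s\sqrt N$. By the Cauchy--Schwarz inequality, $\sum_i\mu_i\le N\sqrt h\,s$ and $b_0\cdot m=v\cdot Am\le N\ell(a)s$. Since $\ell(a)+\sqrt h\,\Psi(-a)=\Psi(a)/\sqrt h$, inequality \eqref{eq:FH} becomes
\[
\frac2NF(\Sigma,b_0)\le2W(a)-\Psi(a)^2+\frac{2\Psi(a)}{\sqrt h}\,s-s^2\le\Gamma(a).
\]

\paragraph{Singular matrices.} By rotation invariance we may take $A=\Sigma^{1/2}$. Apply the result to $(\Sigma+\epsilon I)^{1/2}$, noting that $h(\Sigma+\epsilon I)\le h$. Because $R_*>0$, the quantity $|\Pi_\cC(x)|=\max_{w\in\cP}(x\cdot Aw)_+/|Aw|$ is continuous at $A$. It is bounded by $|x|$, so we may let $\epsilon\to0$ by dominated convergence. This proves Theorem \ref{thm:comp}. \qed

\section{The in-sample and out of sample variances}

Write the data matrix as $GA$, where $G$ is a $T\times N$ matrix of independent standardized entries, and let $K=A\cP$. For $x=Aw$ we have $R(w)=|x|^2$ and $\hat R(w)=|Gx|^2/T$. For a nonempty compact set $S$ and $g\sim N(0,I_N)$ define
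\[
\psi(x)=\sqrt T|x|-g\cdot x,\qquad \cE(S)=\E\min_S\psi,\qquad \mathsf m(S)=\min_{x\in S}|Gx| .
\]
We use two known results. Let $S$ lie in the centered ball of radius $\rho$.

(G) If $G$ is Gaussian, then for $t\ge0$
\begin{align*}
\Pb\{\mathsf m(S)<\cE(S)-\rho(t+1)\}&\le2e^{-t^2/4},\\
\Pb\{\mathsf m(S)>\cE(S)_++\rho(t+1)\}&\le2e^{-t^2/4}\qquad\text{if $S$ is convex.}
\end{align*}
Indeed, the Gaussian min--max theorem and its convex version \cite{Gordon,TOH} bound these tails by twice the corresponding tails of $(\min_S\{|g'||x|-g\cdot x\})_+$, where $g'\sim N(0,I_T)$ is independent of $g$. The inner minimum is $\sqrt2\rho$-Lipschitz in $(g,g')$, and its mean is within $\rho$ of $\cE(S)$.

(U) \cite[Theorem II]{OT} Let the entries of $G$ be independent, symmetric and standardized, with uniformly bounded fifth moments. Let $N/T\to r>0$, let $\rho$ be fixed, and suppose $\cE(S)/\sqrt T$ is bounded below by a positive constant. Then for each $\epsilon>0$, with probability tending to one uniformly in $S$, we have $\mathsf m(S)\ge(1-\epsilon)\cE(S)$, and also $\mathsf m(S)\le(1+\epsilon)\cE(S)$ if $S$ is convex.

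We also need a localization principle. Put $K_\rho=K\cap\{|x|\le\rho\}$, assumed nonempty, and $S_\rho=K\cap\{|x|=\rho\}$.

(L) If $S_\rho$ is empty or $\mathsf m(S_\rho)>\mathsf m(K_\rho)$, every minimizer of $|Gx|$ on $K$ has $|x|<\rho$. Otherwise the segment from that minimizer to a minimizer on $K_\rho$ would meet $S_\rho$, at a point where $|Gx|\le\mathsf m(K_\rho)$ by convexity.

\subsection{Proof of Theorem \ref{thm:main}}

Normalize $R_*=1$. Let $x_*$ be the point of $K$ nearest to the origin, so that $|x_*|=1$ and $x_*\cdot x\ge1$ on $K$. Choose $a\in(a_h,a(r))$ with $r\ell(a)^2>\theta$. Then $r\Gamma(a)<1$. So for some $\epsilon\in(0,\frac12)$ and all large $T$,
\[
N\ell(a)^2\ge\theta T,\qquad N\Gamma(a)\le(1-2\epsilon)^2T .
\]
Put $\rho=\theta^{-1/2}>1$ and $v=\sqrt T\,x_*/\rho$. By Theorem \ref{thm:comp}, the $1$-Lipschitz function $|\Pi_\cC(g+v)|$ has mean at most $(1-2\epsilon)\sqrt T$. Outside an event of probability $e^{-\epsilon^2T/2}$ we therefore have
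\begin{equation}\label{eq:key}
(g+v)\cdot x\le(1-\epsilon)\sqrt T\,|x|\qquad\text{for all }x\in\cC .
\end{equation}
Since $|\psi|\le\rho(\sqrt T+|g|)$ on $K_\rho$, the exceptional event contributes $o(1)$ to the expectations below.

On $K$, inequality \eqref{eq:key} gives $\psi(x)\ge\epsilon\sqrt T|x|+v\cdot x\ge(\epsilon+\sqrt\theta)\sqrt T$. Hence
\begin{equation}\label{eq:E1}
\cE(K_\rho)\ge(\sqrt\theta+\epsilon)\sqrt T-o(1).
\end{equation}
Next let $x\in S_\rho$ and $y=x+\epsilon(x_*-x)\in K_\rho$. We have $|x-x_*|\le\rho$, so
\[
|y|\le\frac{|y|^2+\rho^2}{2\rho}\le\rho+\epsilon\Big(\frac{x_*\cdot x}{\rho}-\rho\Big)+\frac{\epsilon^2\rho}2 .
\]
Using \eqref{eq:key} again,
\[
\psi(y)-\psi(x)\le\epsilon\big[(g+v)\cdot x-\rho\sqrt T\big]+\tfrac12\epsilon^2\rho\sqrt T-\epsilon\,g\cdot x_*
\le-\tfrac12\epsilon^2\rho\sqrt T+|g\cdot x_*| .
\]
Thus, if $S_\rho$ is nonempty,
\begin{equation}\label{eq:E2}
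\cE(S_\rho)\ge\cE(K_\rho)+\tfrac12\epsilon^2\rho\sqrt T-O(1).
\end{equation}
Apply (G) to $S_\rho$ and to the convex set $K_\rho$, with $t$ a small multiple of $\sqrt T$. In the non-Gaussian case apply (U). By \eqref{eq:E1} and \eqref{eq:E2}, with the stated probability the hypothesis of (L) holds and $\mathsf m(K_\rho)\ge\sqrt{\theta T}$. Then every sample optimum has $R(\hat w)<\rho^2=1/\theta$, and $\Rin=\mathsf m(K_\rho)^2/T\ge\theta$. No constant depends on $\Sigma$. \qed

\subsection{Proof of Theorem \ref{thm:sharp}}

Write $a,\theta,q$ for $a(r),\theta_h(r),q_h(r)$. Let $e=\one/\sqrt N$, and let $A_0=I-(1-h^{-1/2})ee^\top$ be the square root of \eqref{eq:ref}. Multiply all returns by $\sqrt{hN}$. In case (i) the set $K$ is then
\[
K^0=\{A_0w:\ w\ge0,\ e\cdot w=\sqrt h\}.
\]
It contains $e$, and $e\cdot x=1$ on it, so $R_*=1$. In case (ii), $K$ is the convex hull of $K^0$ and $ce$, so $R_*=c^2$. The index is at most $h$ by Lemma \ref{lem:h}(d).

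Let $p$ and $p'$ be the positive and negative parts of $g+a\one$, so that $p-p'=g+a\one$. The averages $\bar p$ and $\bar p'$ of their entries tend to $\Psi(a)$ and $\Psi(-a)$. Put $y=A_0p$ and $u=y/|y|$. By the law of large numbers,
\[
|y|^2/T\to r\Gamma(a)=1,\qquad e\cdot y/\sqrt T\to q^{-1/2}.
\]
For $x=A_0w\in K^0$, direct substitution gives
\[
(y-g)\cdot x=p'\cdot w+\sqrt N\big[a-(1-h^{-1/2})(\bar p+\sqrt h\,\bar p')\big].
\]
The bracket tends to $\ell(a)$. The term $p'\cdot w$ is nonnegative and vanishes at $x_0=y/(e\cdot y)\in K^0$. For bounded $x$ we have
\[
\psi(x)=\sqrt T(|x|-u\cdot x)+(y-g)\cdot x+o(\sqrt T),
\]
where errors are in probability and uniform in $x$. Therefore $|x_0|\to\sqrt q$ and $\psi(x_0)/\sqrt T\to\sqrt\theta$.

Write a general point of $K$ as $x=(1-\alpha)x'+\alpha ce$ with $x'\in K^0$ and $\alpha\in[0,1]$. In case (i) take $\alpha=0$. For $|x|\le2\sqrt q$ we obtain
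\begin{equation}\label{eq:gap}
\psi(x)/\sqrt T\ge\sqrt\theta+(|x|-u\cdot x)+\alpha\big(c/\sqrt q-\sqrt\theta\big)-o(1).
\end{equation}
Both middle terms are nonnegative, and the coefficient of $\alpha$ is strictly positive. Taking the scalar product of $x-|x|u$ with $e$ gives
\[
\big|1-\alpha(1-c)-|x|/\sqrt q\big|\le\big(2|x|(|x|-u\cdot x)\big)^{1/2}+o(1).
\]
So the two middle terms can both be small only if $|x|$ is close to $\sqrt q$.

Fix a small $\epsilon>0$, put $\rho=\sqrt q+\epsilon$, and let $S$ consist of the points of $K$ with $|x|\le\sqrt q-\epsilon$ or $|x|=\rho$. By \eqref{eq:gap} and uniform integrability, $\cE(K_\rho)/\sqrt T\to\sqrt\theta$, whereas $\liminf\cE(S)/\sqrt T>\sqrt\theta$. By (G) and (L), with probability tending to one all minimizers have norm within $\epsilon$ of $\sqrt q$, and $\Rin\to\theta$. This proves (i) and (ii).

For (iii), choose $r'<r_c(h)$ with $\theta_h(r')<1/M$. This is possible because $\ell(a_h)=0$. Use the markets of (i) and (ii) built on $\lfloor r'T\rfloor$ assets, with $c$ close to its lower limit, and duplicate an asset until there are $N$ in all. Duplication leaves $K$ unchanged and does not increase the index. \qed

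\section{The optimal rule and the lower bound}

\subsection{The rule}

Split the sample into three blocks of $n=\lfloor T/3\rfloor\ge T/4$ observations.

We first estimate volatilities up to a constant factor. Let $p_0=(3/4)^3/L^2$ and $C_0=4/\sqrt{p_0}$. For fixed $w\in\cP$, H\"older's inequality and \eqref{eq:mom} show that $|w\cdot x_t|\ge\frac12\sqrt{R(w)}$ with probability at least $p_0$. By Chebyshev's inequality, $|w\cdot x_t|>2\sqrt{R(w)/p_0}$ with probability at most $p_0/4$. Let $s(w)$ be twice the $\lceil p_0n/2\rceil$-th largest value of $|w\cdot x_t|$ in a block. By Hoeffding's inequality,
\begin{equation}\label{eq:scale}
\sqrt{R(w)}\le s(w)\le C_0\sqrt{R(w)}
\end{equation}
except with probability $2e^{-p_0^2n/8}$.

\emph{First block.} Compute the estimate $s_i$ for each single asset, and let $s_{\min}=\min_is_i$.

\emph{Second block.} Number its observations $t=1,\dots,n$, and put
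\[
\eta=\sqrt{\frac{\log r}{8n}},\qquad y_{ti}=\frac{x_{ti}}{s_i}\,\mathbb 1\Big\{\frac{|x_{ti}|}{s_i}\le\frac1{8\eta}\Big\}.
\]
For each $\kappa=2^{-j}s_{\min}$ with $0\le j\le\lceil\log_2(C_0N)\rceil$, perform the following run. Let $d_i=\kappa/s_i\le1$. Set $V_i(0)=1$ if $d_i\ge\eta^2$ and $V_i(0)=0$ otherwise, and skip the run if all of these vanish. For $t=1,\dots,n$ set
\begin{equation}\label{eq:prod}
p_t=\frac{V(t-1)}{\sum_iV_i(t-1)},\qquad \xi_t=\operatorname{sign}(p_t\cdot y_t)\,y_t,\qquad
V_i(t)=V_i(t-1)(1+\eta d_i-\eta\xi_{ti}).
\end{equation}
The last factor is always positive. Record the portfolio $w_t\in\cP$ with entries proportional to $p_{ti}/s_i$.

\emph{Third block.} Among the single assets and all recorded portfolios, output one with the smallest $s(w)$.

\subsection{Proof of Theorem \ref{thm:minimax}(i)}

It suffices to bound the failure probability by $5\delta$. The number of candidates is polynomial in $N$, and they are independent of the third block. So for $C$ large, \eqref{eq:scale} holds for all assets in the first block and all candidates in the third, except with probability $2\delta$. We condition on a good first block. We may also assume $\eta\le\frac12$ and $T\ge\log^3r$.

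Normalize $R_*=1$, write $h=h(\Sigma)$, and put
\[
\kappa_0=B\sqrt{hr/\log r},
\]
where $B\ge2C_0$ is a large constant depending on $\delta$ and $L$. We show that, except with probability $3\delta$, some candidate has standard deviation $O(\kappa_0)$.

Let $w$ be a true optimum, and let $D$ be the diagonal matrix that Lemma \ref{lem:h}(b) provides on its support. Since $D_i\ge\sigma_i^2$,
\begin{equation}\label{eq:Dw}
\sum_iD_iw_i^2\le h,\qquad\sum_is_i^2w_i^2\le C_0^2h,\qquad\sum_is_iw_i\le C_0\sqrt{hN}.
\end{equation}
If $s_{\min}\le\kappa_0$, a single asset is good enough. Otherwise, since $s_{\min}\le C_0\sqrt{hN}$ and $\kappa_0\ge\sqrt h$, some run has $\kappa_0\le\kappa\le2\kappa_0$. We study this run.

Let $\E_t$ denote expectation given the observations before $t$, and put $\beta_t=\E_t\xi_t$. Then $|\beta_{ti}|\le1$ and $p_t\cdot\beta_t=\E_t|p_t\cdot y_t|$. By \eqref{eq:mom}, the truncation errors satisfy
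\begin{equation}\label{eq:trunc}
\E|x_{ti}/s_i-y_{ti}|\le64L\eta^2,\qquad\E(x_{ti}/s_i-y_{ti})^2\le8L\eta .
\end{equation}

\paragraph{Step 1: it suffices that the total weight grows.} Let $\tau$ be the first $t$ with $p_t\cdot\beta_t\le p_t\cdot d$. H\"older's inequality and \eqref{eq:mom} give $\sqrt{R(v)}\le L\,\E|v\cdot x_t|$ for every fixed $v\ge0$. Apply this conditionally to $v=(p_{ti}/s_i)_i=(p_t\cdot d/\kappa)\,w_t$. Using \eqref{eq:trunc} and $p_t\cdot d\ge\eta^2$, we obtain
\[
\sqrt{R(w_\tau)}\le L(1+64L)\kappa\qquad\text{if }\tau\le n .
\]
Put $U_t=N^{-1}\sum_iV_i(t)$. Then $\E_tU_t=U_{t-1}(1+\eta\,p_t\cdot(d-\beta_t))$, and the event $\{\tau>t\}$ is determined before time $t$. Hence $\E[U_n\mathbb 1\{\tau>n\}]\le1$, and
\[
\Pb\{\tau>n,\ U_n\ge1/\delta\}\le\delta .
\]
It remains to prove that $U_n\ge1/\delta$ except with probability $2\delta$.

\paragraph{Step 2: the assets that carry the optimum.} Let $u_i=4C_0\sqrt{hN}/s_i$ and
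\[
I=\{i:\ u_i\ge1,\ 0<Nw_i\le u_i^2\}.
\]
Apply Markov's inequality under the probability vector $w$ to the last two sums in \eqref{eq:Dw}. This gives $\sum_{i\in I}w_i\ge1-\frac1{16}-\frac14\ge\frac12$. For $i\in I$,
\begin{equation}\label{eq:drift}
d_i\ge\frac{Bu_i}{4C_0\sqrt{T\log r}}\ge\eta^2,\qquad n\eta d_i\ge\frac{Bu_i}{24C_0}.
\end{equation}
In particular $V_i(0)=1$ on $I$, and the run is not skipped.

Put $\eta_{ti}=\eta/(1+\eta(d_i-\beta_{ti}))\le2\eta$ and
\[
M_i(t)=\prod_{k\le t}\big(1-\eta_{ki}(\xi_{ki}-\beta_{ki})\big).
\]
This is a positive martingale of mean one, with $\E M_i(t)^2\le(1+4\eta^2)^n\le\sqrt r$. For $i\in I$,
\begin{equation}\label{eq:V}
V_i(n)=M_i(n)\prod_t\big(1+\eta(d_i-\beta_{ti})\big)\ge M_i(n)\exp\Big(\tfrac12n\eta d_i-2\eta\sum_t|\beta_{ti}|\Big).
\end{equation}

\paragraph{Step 3: few of these assets lose their drift.} Call $i\in I$ \emph{bad} if $2\sum_t|\beta_{ti}|>nd_i/4$. By the martingale property,
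\[
\E\sum_{i\text{ bad}}w_iM_i(n)\le\frac8{n\kappa}\sum_t\E\sum_{i\in I}w_iM_i(t-1)\,s_i|\beta_{ti}| .
\]
Let $v_i=w_iM_i(t-1)\operatorname{sign}\beta_{ti}$ on $I$ and $v_i=0$ elsewhere. By \eqref{eq:trunc} and the choice of $D$, the inner sum is
\[
\sum_iv_is_i\beta_{ti}\le\E_t\Big|\sum_iv_is_iy_{ti}\Big|\le\Big(\sum_{i\in I}D_iv_i^2\Big)^{1/2}+64L\eta^2\sum_is_i|v_i| .
\]
By \eqref{eq:Dw}, its expectation is at most $\sqrt h\,r^{1/4}+64LC_0\eta^2\sqrt{hN}$. Therefore
\[
\E\sum_{i\text{ bad}}w_iM_i(n)\le\frac8B\Big(\frac{\sqrt{\log r}}{r^{1/4}}+32LC_0\frac{(\log r)^{3/2}}{\sqrt T}\Big)\le\frac\delta8
\]
for $B$ large. So the sum over bad assets is at most $\frac18$, except with probability $\delta$.

\paragraph{Step 4: the fluctuations average out.} Let $Y_t=\sum_{i\in I}w_iM_i(t)$. This is a martingale with $\frac12\le Y_0\le1$. Now let $v_i=w_iM_i(t-1)\eta_{ti}$ on $I$. Using \eqref{eq:trunc} and $s_i\ge\kappa$,
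\begin{align*}
\E_t(Y_t-Y_{t-1})^2&\le\E_t\Big(\sum_{i\in I}v_iy_{ti}\Big)^2
\le2\sum_{i\in I}\frac{D_iv_i^2}{s_i^2}+16L\eta\Big(\sum_{i\in I}v_i\Big)^2\\
&\le\frac{8\eta^2}{\kappa^2}\sum_{i\in I}D_iw_i^2M_i(t-1)^2+64L\eta^3Y_{t-1}^2 .
\end{align*}
Summing over $t$ gives
\[
\operatorname{Var}Y_n\le\frac{\log^2r}{B^2\sqrt r}+64Ln\eta^3\,(1+\operatorname{Var}Y_n).
\]
Here $n\eta^3\le(\log r)^{3/2}/\sqrt T\le C^{-1/2}$. For $B$ and $C$ large we get $\operatorname{Var}Y_n\le\delta/64$. Hence $Y_n\ge\frac38$ except with probability $\delta$.

\paragraph{Conclusion.} If $i\in I$ is not bad, then \eqref{eq:drift}, \eqref{eq:V} and $e^x\ge x^2/2$ for $x\ge0$ give
\[
V_i(n)\ge M_i(n)\,e^{Bu_i/(96C_0)}\ge\frac12\Big(\frac B{96C_0}\Big)^2Nw_iM_i(n).
\]
By Steps 3 and 4, the sum of $w_iM_i(n)$ over these assets is at least $\frac14$, except with probability $2\delta$. Then $U_n\ge\frac18\big(B/(96C_0)\big)^2\ge1/\delta$ for $B$ large. By Step 1 some candidate has variance $O(\kappa_0^2)$, and the selection in the third block loses at most a factor $C_0^2$. \qed

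\subsection{Proof of Theorem \ref{thm:minimax}(ii)}

It suffices to obtain probability $1-4\delta$. If $N$ is bounded in terms of $\delta$, the claim follows from $R(\tilde w)\ge R_*$, so assume $N$ is large. Put $\alpha^2=1/(T\log r)=r/(N\log r)$. Let $\chi_1,\dots,\chi_N$ be independent fair bits, and let
\[
x_{ti}=\alpha\chi_if_t+\varepsilon_{ti},
\]
with all $f_t$ and $\varepsilon_{ti}$ independent standard normal. For each $\chi$ this is a Gaussian market with nonnegative correlations, and $R(w)=|w|^2+\alpha^2(\chi\cdot w)^2$. Except with probability $\delta$, at least $N/3$ of the bits vanish, and then $R_*\le3/N$.

Reveal $f$ to the rule. Let $\gamma=\alpha|f|$ and $Z_i=\sum_tx_{ti}f_t/|f|$, which is $\gamma\chi_i$ plus a standard normal variable. Given the data and $f$, the bits are independent, and the odds of $\chi_i=1$ are $\exp(\gamma Z_i-\gamma^2/2)$. Let $J=\{i:Z_i<-2\sqrt{\log r}\}$, so that $\E|J|\le N/r^2$. By Markov's inequality, except with probability $2\delta$,
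\[
|J|\le\frac N{\delta r^2},\qquad\gamma^2\le\frac1{\delta\log r}.
\]
On this event each $i\notin J$ has odds at least $\exp(-2/\sqrt\delta-1/\delta)$. So its conditional probability of $\chi_i=1$ is at least some $p_1=p_1(\delta)>0$.

Condition on the data, on $f$ and on the output $\tilde w$. There are three cases.
\begin{itemize}
\item If $\sum_{i\in J}\tilde w_i\ge\frac12$, then $|\tilde w|^2\ge1/(4|J|)\ge\delta\alpha^2/4$.
\item If $|\tilde w|^2\ge\delta p_1^2/4$, then $|\tilde w|^2\ge\delta p_1^2\alpha^2/8$, because $\alpha^2\le2$.
\item Otherwise $\chi\cdot\tilde w$ has conditional mean at least $p_1/2$ and variance at most $\delta p_1^2/16$. So $\chi\cdot\tilde w\ge p_1/4$, except with probability $\delta$.
\end{itemize}
Thus $R(\tilde w)\ge3c\,\alpha^2\ge c\,(r/\log r)R_*$ for some $c=c(\delta)>0$, with probability at least $1-4\delta$ when $\chi$ is random. The same probability bound then holds for at least one fixed $\chi$. \qed

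\end{document}
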